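\documentclass[sigconf,nonacm,natbib=true]{acmart}

\usepackage[inline]{enumitem}
\def\reals{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Approximately or Exactly Identified?]{Approximately or Exactly Identified?\\A Short Proof of the Feature Overlap Theorem for Two-Tower Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Additive two-tower models split the logit of a click into a position bias and a relevance score. Hager, Zoeter, and de Rijke show that this split is approximately unique, up to a constant, when the relevance tower is continuous and overlapping feature supports connect all positions. Their proof adds a Lipschitz assumption, compares nearby feature vectors, and follows the resulting errors along paths. We give a four-sentence proof that needs none of these steps. It rests on one observation: the feature vectors at which two equivalent models disagree form an open set of probability zero, and such a set misses the support by definition. The proof uses only continuity and yields exact identifiability. We also recover the Lipschitz estimate of the original proof and show that it is sharp when supports do not overlap.
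\end{abstract}

\maketitle

\section{Introduction}

A click on a search result depends on the document and on where it was shown. Additive two-tower models separate these influences by summing a relevance logit and a bias logit~\cite{Guo2019,Yan2022}. Since clicks reveal only the sum, we need to know when the sum determines its two terms.

The classical answer is to display the same documents at several positions, so that shared documents link all positions together~\cite{Gollapudi2010,Chen2024}. The main theorem of \citet[Theorem~4.1]{Hager2025} replaces shared documents by intersecting feature supports. If these intersections connect all positions and the relevance tower is continuous, the theorem concludes that the model is approximately identifiable up to an additive constant.

Its proof treats overlap as an approximate document swap. It selects two nearby feature vectors from different positions, assumes a common Lipschitz constant for the competing relevance towers, and bounds the error made by treating the two vectors as one. It then carries these errors along paths of positions and lets them tend to zero. This suggests two research questions:

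\begin{enumerate}[nosep, leftmargin=*, label=\textbf{(RQ\arabic*)}]
    \item Can the theorem be proved without approximation?
    \item What does the approximate argument tell us when supports do not overlap?
\end{enumerate}

\noindent
We find that a common point of two supports acts as an exact swap, even if that point has probability zero at both positions (RQ1). Approximation errors arise only from gaps between supports (RQ2). We contribute:

\begin{itemize}[nosep, leftmargin=*]
    \item A proof of the feature overlap theorem directly from the definitions, with no Lipschitz assumption and with an exact conclusion (Theorem~\ref{thm:main}).
    \item The quantitative content of the original proof, in sharp form (Proposition~\ref{prop:gaps}). The main proof does not depend on it.
\end{itemize}

\section{Related Work}

\paragraph{Identifiability of click models}
\citet[Claim~4.1]{Gollapudi2010} show that the log-linear equations of a position-based click model have a unique normalized least-squares solution exactly when the document--position graph is connected. \citet{Oosterhuis2022} gives click data that leave relevance undetermined. \citet[Theorem~1]{Chen2024} characterize identifiability by the connectivity of a graph on bias factors. \citet{Hager2025}, the closest work, pass from shared feature vectors to overlapping supports. We take the theorem and the rank-dependent offsets from \citet{Hager2025}, and the propagation of a constant through a connected graph from this whole line of work. Our change concerns the step that equates the offsets at the two ends of an edge. More recently, \citet{Fris2026} study diagnostics for identifiability in two-tower models.

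\paragraph{Identification through continuity}
It is a standard fact that continuous functions which agree almost everywhere agree on the support, and our proof spells out this fact in the case at hand. The same principle underlies regression discontinuity designs, where continuity identifies an effect at the boundary between two groups~\cite{Hahn2001}. \citet{Narayanan2015} use such a design to measure position effects in search advertising. Topological arguments also appear in the identification of index models~\cite{Fosgerau2020}. We claim no novelty for the principle.

\section{Two-Tower Models}

Let $V$ be a finite or countable set of positions, each displayed with positive probability. At position $k$, the query-document features $x \in \reals^m$ follow a distribution $P_k = P(x \mid k)$. Its \emph{support} is, as usual,
\begin{equation}\label{eq:support}
    S_k = \{x : x \text{ lies in no open set } U \text{ with } P_k(U) = 0\}.
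\end{equation}
A \emph{model} $(\theta, r)$ consists of bias logits $\theta_k \in \reals$ and a relevance tower $r \colon \reals^m \to \reals$. It predicts
\begin{equation}
    P(C = 1 \mid x, k) = \sigma(\theta_k + r(x)), \quad \sigma(t) = (1 + e^{-t})^{-1}.
\end{equation}
Two models are \emph{equivalent} if they induce the same distribution of positions, features, and clicks. This means that for every $k$,
\begin{equation}\label{eq:equivalent}
    \sigma(\theta_k + r(x)) = \sigma(\theta'_k + r'(x)) \quad \text{for $P_k$-almost all } x.
\end{equation}
As in~\cite{Hager2025}, identifiability concerns the outputs of the relevance tower rather than its weights, and continuity is required of both towers being compared.

\section{RQ1: Identifiability Without Approximation}

\subsection{Identification through a common support point}

\begin{theorem}[Exact identifiability through feature overlap]
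\label{thm:main}
Let $G$ be the graph on $V$ that joins $k$ and $k'$ whenever $S_k \cap S_{k'} \neq \emptyset$, and suppose that $G$ is connected. If $(\theta, r)$ and $(\theta', r')$ are equivalent models with continuous relevance towers, then there is a constant $\Delta$ such that, for all $k \in V$ and $x \in S_k$,
\[
    \theta'_k = \theta_k + \Delta \quad \text{and} \quad r'(x) = r(x) - \Delta.
\]
\end{theorem}

\begin{proof}
Put $\Delta_k = \theta'_k - \theta_k$. The set $\{x : r(x) - r'(x) \neq \Delta_k\}$ is open by continuity, and it has $P_k$-probability zero by Eq.~\ref{eq:equivalent} and the injectivity of $\sigma$. By Eq.~\ref{eq:support} it misses $S_k$, that is,
\begin{equation}\label{eq:offset}
    r(x) - r'(x) = \Delta_k \quad \text{for every } x \in S_k.
\end{equation}
Any point of $S_k \cap S_{k'}$ now gives $\Delta_k = \Delta_{k'}$, so $\Delta_k$ takes a single value $\Delta$ on the connected graph $G$.
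\end{proof}

\noindent
The normalization $\theta_1 = \theta'_1 = 0$ forces $\Delta = 0$. We obtain the conclusion of \cite[Theorem~4.1]{Hager2025} with approximation error zero. Thus, \emph{continuity and connected overlap determine the normalized bias logits, and the relevance tower on every support, exactly.} Appendix~\ref{appendix:bias} treats bias features other than position.

\subsection{Scope of the statement}
\label{sec:scope}

Take $P_1$ uniform on $[0,1]$, $P_2$ uniform on $[-1,0]$, and $r(x) = \sqrt{|x|}$. The supports meet in a single point of probability zero, and $r$ is not Lipschitz near that point. The Lipschitz estimate in~\cite{Hager2025} is therefore unavailable, while Theorem~\ref{thm:main} applies.

The same example shows why the competing tower must be continuous as well. Otherwise, we could lower $r$ by one on $x < 0$ and raise $\theta_2$ by one, obtaining an equivalent model with $\Delta_1 \neq \Delta_2$.

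Finally, the identity $r' = r - \Delta$ extends by continuity to the closure $X$ of $\bigcup_k S_k$. No theorem can extend it further, because adding $\dist(x, X)$ to a tower gives an equivalent model and changes the tower at every point outside $X$. Thus, \emph{Theorem~\ref{thm:main} identifies relevance wherever clicks can do so.}

\section{RQ2: Gaps Between Supports}

The proof of the main theorem is complete. We now drop the assumption that $G$ is connected. Below, we use the standard facts that $S_k$ is closed and $P_k(S_k) = 1$. Both hold because the complement of $S_k$ is a countable union of open balls of probability zero.

\subsection{Continuity alone does not bridge gaps}

Suppose that $V$ is finite and $G$ is disconnected. Let $A$ be the union of the supports in one component and $B$ the union of all other supports. These sets are closed, nonempty, and disjoint, so the familiar Urysohn function
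\[
    u(x) = \frac{\dist(x, A)}{\dist(x, A) + \dist(x, B)}
\]
is continuous, with $u = 0$ on $A$ and $u = 1$ on $B$. For any $t \in \reals$, replacing $r$ by $r - tu$ and adding $t$ to the bias logits outside the chosen component gives an equivalent model. This is the componentwise shift of~\cite{Gollapudi2010,Chen2024}, made continuous. Thus, \emph{for finitely many positions, connectivity is also necessary.}

\subsection{Approximate identification across gaps}

A Lipschitz assumption limits the size of such shifts. Let $\delta(k,k')$ be the infimum of $\|x - x'\|_2$ over $x \in S_k$ and $x' \in S_{k'}$, and define
\[
    D(k,k') = \inf \sum_{i=1}^{n} \delta(k_{i-1}, k_i),
\]
where the infimum is over all finite sequences of positions with $k_0 = k$ and $k_n = k'$. The upper bound below is the estimate of \citet[Eq.~14]{Hager2025}, summed along a sequence. The matching example uses the extension formula of \citet{McShane1934}.

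\begin{proposition}[Sharp error across gaps]
\label{prop:gaps}
For equivalent models with $L$-Lipschitz relevance towers, the offsets $\Delta_k = \theta'_k - \theta_k$ satisfy
\[
    |\Delta_k - \Delta_{k'}| \leq 2L \cdot D(k,k').
\]
For any feature distributions and any $k$, some pair of such models attains equality for all $k'$.
\end{proposition}

\begin{proof}
The function $r - r'$ is $2L$-Lipschitz. Eq.~\ref{eq:offset}, whose derivation did not use connectivity, gives $|\Delta_i - \Delta_j| \leq 2L \|x - x'\|_2$ for all $x \in S_i$ and $x' \in S_j$. Hence $|\Delta_i - \Delta_j| \leq 2L\,\delta(i,j)$, and the triangle inequality gives the bound.

For equality, fix $k$ and set
\[
    f(x) = \inf_{j \in V} \bigl[ D(k,j) + \dist(x, S_j) \bigr].
\]
As an infimum of nonnegative $1$-Lipschitz functions, $f$ is $1$-Lipschitz. For $x \in S_i$, the term $j = i$ equals $D(k,i)$, and each term is at least $D(k,j) + \delta(j,i) \geq D(k,i)$. So $f = D(k,i)$ on $S_i$. Take $r = Lf$, $\theta_i = -L\,D(k,i)$, and $(\theta', r') = (-\theta, -r)$. At each position $i$, both models have logit zero on $S_i$, so they are equivalent. Their offsets are $\Delta_i = 2L\,D(k,i)$, and in particular $\Delta_k = 0$.
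\end{proof}

\noindent
After normalizing $\theta_1 = \theta'_1 = 0$, the bias error at position $k$ and the relevance error on $S_k$ are both at most $2L\,D(1,k)$. Thus, \emph{the error term of the original proof measures gaps between supports, and it is zero under the hypothesis of the theorem.}

\section{Discussion}

\subsection{Practical implications}

Theorem~\ref{thm:main} shows that, given connected overlap, no bound on the steepness of the relevance tower is needed for identifiability. Such bounds matter when supports are separated, and Proposition~\ref{prop:gaps} gives the worst-case ambiguity in that setting. The proof of Theorem~\ref{thm:main} uses no metric and no property of the sigmoid except injectivity, so it also applies to other feature spaces and to other injective link functions, such as the probit.

\subsection{Limitations}

First, our results concern distributions and give no finite-sample guarantee. In the example of Section~\ref{sec:scope}, the two positions almost surely share no feature vector in a finite sample. Second, the simplification is elementary: it replaces the approximation steps of the original proof by the definition of support. Third, our comparison is with the proof in~\cite{Hager2025}, the only earlier proof of this theorem that we know. We have not been able to compare with the full texts of two later works on this subject~\cite{Fris2026,Hager2026}.

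\section{Conclusion}

We asked whether the feature overlap theorem needs an approximation argument, and found that it does not. The difference of the continuous relevance towers of two equivalent models is constant on each support, and these constants agree wherever supports meet. This proves exact identifiability up to one additive constant.

\appendix

\section{General bias features}
\label{appendix:bias}

\citet[Appendix~A]{Hager2025} also consider click probabilities $\sigma(b(z) + r(x))$ with bias features $z \in \reals^n$. The proof of Theorem~\ref{thm:main} never uses that $V$ is countable. It therefore applies unchanged, with $z$ in place of $k$ and $b(z)$ in place of $\theta_k$, whenever Eq.~\ref{eq:equivalent} holds for every $z \in V$. This includes all discrete bias features.

If $z$ is continuously distributed, the data determine $P(x \mid z)$ only for almost all $z$, so it is better to work with the support $S$ of the joint distribution of $(x,z)$. Put $S_z = \{x : (x,z) \in S\}$, let $V$ be the set of $z$ with $S_z \neq \emptyset$, and join $z$ and $z'$ when $S_z \cap S_{z'} \neq \emptyset$. Suppose that $b, b', r, r'$ are continuous and that the two models predict the same click probability almost surely. Then
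\[
    \{(x,z) : r(x) - r'(x) \neq b'(z) - b(z)\}
\]
is open and has probability zero, so it misses $S$. Hence $b' - b$ agrees at the two ends of every edge. If the graph is connected, $b' - b$ equals one constant $\Delta$ on $V$, and $r - r' = \Delta$ on every $S_z$.

\end{document}
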